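# Divergence of the Ishikawa Iteration for Strictly Pseudocontractive Mappings with Lipschitz Constant Close to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L>1$ and $0<\beta<1/2$. We construct a cube $K\subset\mathbb R^D$ and a mapping $T:K\to K$, depending on $L$ and $\beta$, such that $T$ is $L$-Lipschitz and strictly pseudocontractive in the $\ell_p$ norm for all large $p$. The Mann iteration with small nonsummable steps converges to the unique fixed point of $T$. However, for every sequence of sufficiently small steps $\alpha_n$ with $\sum\alpha_n=\infty$, the Ishikawa iteration $y_n=(1-\beta)x_n+\beta Tx_n$, $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n$ diverges from some starting point. Hence, in 2-uniformly smooth spaces, the hypothesis $\sum\alpha_n\beta_n<\infty$ of Zeng, Lee and Wong cannot be replaced by any positive bound on $\beta_n$ that depends only on the Lipschitz constant. We also find an exact parameter boundary. Let $0<\alpha,\beta<\mu<1$ and $\kappa=1/\mu-1$. The iteration with constant parameters $\alpha,\beta$ converges in all Banach spaces, for all $T$ such that $(1-\mu)I+\mu T$ is a contraction, if and only if $\beta\le\alpha/(1+\kappa\alpha)$.

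**Key Words:** Ishikawa iteration, strictly pseudocontractive mapping, enriched contraction, periodic orbit, 2-uniformly smooth Banach space.

**MR(2020) Subject Classification:** 47H09, 47H10, 47J26.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $E$, and let $J$ be the normalized duality mapping of $E$.

**Definition 1.1** [4]. A mapping $T:K\to K$ is *strictly pseudocontractive* with constant $\lambda>0$ if for all $x,y\in K$ some $j\in J(x-y)$ satisfies
$$\langle (I-T)x-(I-T)y,\,j\rangle\ge\lambda\|(I-T)x-(I-T)y\|^2 .$$
It is *pseudocontractive* if this holds with $\lambda=0$.

**Definition 1.2.** For $0<\mu<1$, let $\mathcal C_\mu$ be the class of mappings $T:K\to K$ for which $S=(1-\mu)I+\mu T$ is Lipschitz with a constant $k<1$. We put $\kappa=1/\mu-1$.

The members of $\mathcal C_\mu$ are the enriched contractions of Berinde and Păcurar [2]; see also [6]. They are strictly pseudocontractive, and they are Lipschitz with constant $1+2\kappa$ (Section 2).

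We study the Ishikawa iteration
$$y_n=(1-\beta_n)x_n+\beta_nTx_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n, \tag{1.1}$$
and its version with errors in the sense of Xu [14],
$$\begin{cases}y_n=(1-\beta_n-\theta_n)x_n+\beta_nTx_n+\theta_nv_n,\\ x_{n+1}=(1-\alpha_n-\gamma_n)x_n+\alpha_nTy_n+\gamma_nu_n.\end{cases}\tag{1.2}$$
All the combinations are convex, and $\{u_n\},\{v_n\}$ are bounded sequences in $K$. The choice $\beta_n=0$ in (1.1) gives the Mann iteration.

**Theorem 1.1** (Ishikawa [8]). *Let $K$ be a compact convex subset of a Hilbert space and let $T:K\to K$ be Lipschitz and pseudocontractive. If $\alpha_n\le\beta_n\to0$ and $\sum\alpha_n\beta_n=\infty$, then (1.1) converges to a fixed point of $T$.*

Chidume and Mutangadura [5] showed that the Mann iteration can fail in this setting, so there the inner step helps. In Banach spaces it is usually treated as a perturbation that has to vanish. This is so in the work of Zhou and Jia [16] on strong pseudocontractions, in the Mann–Ishikawa equivalence theorems of Rhoades and Şoltuz [12], and in the theorem of Osilike and Udomene [11]. Zeng, Lee and Wong weakened the summability hypothesis of [11] as follows.

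**Theorem 1.2** [15, Theorems 3.1 and 3.2 with $q=2$]. *Suppose that $\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+c_2\|y\|^2$ in $E$. Let $T:K\to K$ be compact or demicompact, $L$-Lipschitz, and strictly pseudocontractive with constant $\lambda$, and suppose that it has a fixed point. Assume that $\theta_n=0$ and*

*(i) $\limsup\alpha_n<2\lambda/c_2$, $\ \limsup\beta_n<1/L$, $\ \sum\alpha_n=\infty$, $\ \sum\gamma_n<\infty$;*

*(ii) $\sum\alpha_n\beta_n<\infty$.*

*Then every bounded sequence generated by (1.2) converges strongly to a fixed point of $T$.*

For $\ell_p$ with $p\ge2$ one can take $c_2=p-1$ [13]. The results of [15] are stated for $q$-uniformly smooth spaces. We quote only $q=2$ because the derivation of inequality (2.1) in [15] requires $q\ge2$.

Theorem 1.2 restricts $\beta_n$ twice. The bound $1/L$ is natural, since for $Tx=-Lx$ and $\beta_n=1/L$ every point is stationary under (1.1). One may therefore ask whether this bound, or a smaller one depending on $L$, makes (ii) unnecessary. For constant $\beta_n$ and small $\alpha_n$ this is so in Hilbert spaces, and for $L\le1$ it is so in all Banach spaces (Remark 3.2). We prove the following.

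(1) For every $L>1$ and every $\beta\in(0,1/2)$, a single $L$-Lipschitz strict pseudocontraction of a cube in a finite-dimensional $\ell_p$ space defeats (1.1) with $\beta_n=\beta$. It does so for every sufficiently small nonsummable sequence $\{\alpha_n\}$, from a suitable starting point, although the Mann iteration converges (Theorem 3.1).

(2) For the class $\mathcal C_\mu$ and constant $\alpha,\beta\in(0,\mu)$, convergence in all Banach spaces holds exactly when $\beta\le\alpha/(1+\kappa\alpha)$. Otherwise there are periodic orbits (Theorem 3.2). In particular, every such pair with Ishikawa's ordering $\alpha\le\beta$ fails.

Throughout, $L$ is a Lipschitz constant of $T$ itself. It may be much smaller than the general estimate $(1+\lambda)/\lambda$ derived in [15, Section 2]. In our examples $\lambda$ is very small and $p$ is large, and we claim nothing for $\beta<\lambda/(1+\lambda)$.

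We borrow from Bravo and Cominetti [3] the idea of using Lipschitz potentials of a recursively defined metric as coordinates in $\ell_\infty$. They used it, following the recursion of Baillon and Bruck [1], to obtain sharp rates for the Mann iteration. Here the recursion has a signed kernel. The main new step is to show that it strictly expands a metric on a closed orbit.

## 2. Preliminaries

Let $T\in\mathcal C_\mu$. Since $T=\mu^{-1}S-\kappa I$, the mapping $T$ is $(1+2\kappa)$-Lipschitz and has the same unique fixed point as $S$. Put $A=I-T=(I-S)/\mu$. For $j\in J(x-y)$,
$$\langle Ax-Ay,j\rangle\ge\frac{1-k}{\mu}\|x-y\|^2\ge\frac{\mu(1-k)}4\|Ax-Ay\|^2,$$
so $T$ is strictly pseudocontractive. With
$$a=\alpha/\mu,\qquad c=\beta/\mu,\qquad b=(1-\mu)c=\kappa\beta,\tag{2.1}$$
one step of (1.1) with parameters $\alpha,\beta$ reads
$$y=(1-c)x+cSx,\qquad x^+=x+a\,[\,Sy-bSx-(1-b)x\,].\tag{2.2}$$
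Moreover, $\beta\le\alpha/(1+\kappa\alpha)$ is equivalent to $c\le a(1-b)$.

**Lemma 2.1** (McShane [10]). *A real $k$-Lipschitz function on a subset of a pseudometric space has a $k$-Lipschitz extension to the whole space. If the function is bounded, the extension may be taken bounded.*

**Lemma 2.2.** *Let $M\subset\ell_\infty^D$ be a finite disjoint union of smooth embedded closed curves. Let $g:M\to\mathbb R$ be smooth and $k$-Lipschitz, where $k<1$. Then $g$ has a bounded extension to $\ell_\infty^D$ that is smooth near $M$ and has Lipschitz constant less than $1$.*

**Proof.** Fix $\varepsilon>0$ with $k+6\varepsilon<1$. By the Hahn–Banach theorem, the differential of $g$ at each point of $M$ extends to a functional of norm at most $k$. Continuity and a partition of unity give a smooth field $\Lambda$ of functionals on $M$ that extends $dg$ and satisfies $\|\Lambda\|\le k+\varepsilon$.

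Let $\Pi$ be the Euclidean nearest-point projection onto $M$, and put
$$g_1(z)=g(\Pi z)+\Lambda(\Pi z)(z-\Pi z).$$
Then $g_1=g$ and $dg_1=\Lambda$ on $M$. Hence, for some $r>0$, $g_1$ is smooth with $\|dg_1\|\le k+2\varepsilon$ wherever $\operatorname{dist}(z,M)<2r$.

Let $g_0$ be a bounded $k$-Lipschitz extension of $g$. On that neighbourhood $|g_1-g_0|\le2\operatorname{dist}(\cdot,M)$. Since $\int_0^r du/u=\infty$, there is a Lipschitz function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[r,\infty)$ and satisfies $|u\zeta'(u)|\le\varepsilon$. The function $g_0+\zeta(\operatorname{dist}(\cdot,M))(g_1-g_0)$ has differential of norm at most $k+4\varepsilon$ almost everywhere, and is the required extension. ∎

The next lemma uses Floquet's theorem and a retraction argument of Ważewski type; see [7].

**Lemma 2.3.** *Let $V$ be a smooth vector field near a nonconstant periodic orbit $\Gamma\subset\mathbb R^D$ of $z'=V(z)$, and let $\Pi$ be the Euclidean nearest-point projection onto $\Gamma$. For all small $\varepsilon>0$, the field $V_\varepsilon(z)=V(z)-\varepsilon(z-\Pi z)$ has the following property. For each neighbourhood $O$ of $\Gamma$ there is $a_0>0$ such that every sequence $\{a_n\}\subset[0,a_0]$ admits a solution of $z_{n+1}=z_n+a_nV_\varepsilon(z_n)$ that remains in $O$.*

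**Proof.** Parametrize $\Gamma$ by the time $\vartheta\in\mathbb R$ of the flow. By Floquet's theorem there is a smooth frame $F(\vartheta)$ of the normal spaces, periodic with twice the period of $\Gamma$, such that in the coordinates $z=\Gamma(\vartheta)+F(\vartheta)v$ the equation $z'=V(z)$ becomes
$$\vartheta'=1+O(|v|),\qquad v'=B_0v+O(|v|^2)$$
with a constant real matrix $B_0$. The field $z-\Pi z$ has components $(0,v)$. Thus passing to $V_\varepsilon$ replaces $B_0$ by $B=B_0-\varepsilon I$, which has no eigenvalue on the imaginary axis for small $\varepsilon>0$.

Split $v=(s,u)$ into its stable and unstable parts. Choose inner products and $m>0$ such that $\langle Bs,s\rangle\le-m|s|^2$ and $\langle Bu,u\rangle\ge m|u|^2$. A step of length $a$ depends continuously on $(\vartheta,v,a)$ and gives
$$v^+=v+a\big(Bv+O(|v|^2+a)\big)$$
uniformly in $\vartheta$. Choose first $r$ and then $a_0$ small. Then the tube $|s|,|u|\le r$ lies in $O$, and in this tube, for $a\le a_0$,
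$$|s^+|\le(1-am/2)|s|+amr/2\le r,\qquad |u^+|\ge(1+am)|u|-amr/2 .$$
If the unstable space is trivial, the proof is complete.

Otherwise, follow each step by the radial retraction of $u$ onto the ball $|u|\le r$. The modified step preserves the tube and also the condition $|u|=r$. Start at $\vartheta=0$, $s=0$, and make $n$ modified steps of lengths $\sigma a_1,\dots,\sigma a_n$, where $0\le\sigma\le1$. The maps from the initial to the final value of $u$ form a homotopy of self-maps of the ball. It preserves the sphere and is the identity at $\sigma=0$.

By Brouwer degree, some initial value ends at $u=0$ when $\sigma=1$. Its orbit never meets $|u|=r$, so no retraction occurs along it. Thus the initial values whose true orbits stay in the tube for $n$ steps form a nonempty compact set. These sets decrease with $n$, so they have a common point. ∎

## 3. Main Results

Fix $0<b<c<1$ and put $H=1+c-b$. We treat a continuous and a discrete case together. Each has a set of times $\mathbb T$ and a measure $\nu$ on $(0,\infty)$.

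**(C)** $\mathbb T=\mathbb R$ and $d\nu(s)=H^{-1}e^{-(1-b)s/H}\,ds$.

**(D)** A number $a\in(0,1)$ with $a(1-b)<c$ is given. We put $h=aH<2$ and $\mathbb T=h\mathbb Z$, and $\nu$ has mass $a(1-a(1-b))^{i-1}$ at $ih$ for $i\ge1$.

In both cases $\int d\nu=1/(1-b)$ and $\int s\,d\nu=H/(1-b)^2$.

For $t\in\mathbb T$, introduce two *labels* $X_t$ and $Y_t$, of types $X$ and $Y$. Both have *time* $t$, and their *positions* are
$$\operatorname{pos}X_t=t,\qquad\operatorname{pos}Y_t=t+c .$$
For a function $f$ on the labels, define
$$Uf(X_t)=\int[f(Y_{t-s})-bf(X_{t-s})]\,d\nu(s),\qquad Uf(Y_t)=(1-c)\,Uf(X_t)+cf(X_t).\tag{3.1}$$
The operator $U$ commutes with time shifts, fixes constants, and satisfies $U\operatorname{pos}=\operatorname{pos}-1$. The function $x(t)=Uf(X_t)$ satisfies
$$f(Y_t)-bf(X_t)-(1-b)x(t)=\begin{cases}Hx'(t)&\text{in (C), for continuous } f,\\ (x(t+h)-x(t))/a&\text{in (D).}\end{cases}\tag{3.2}$$
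Compare (3.1) and (3.2) with (2.2). If $f$ lists the values of $S$ along an orbit, then $Uf$ lists the points of the orbit. We therefore look for a periodic vector-valued $f$ whose mutual distances are all strictly smaller than those of $Uf$.

Take a large $N\in\mathbb T$, put $\delta=2\pi/N$, and let $\mathcal Z$ be the set of labels with time taken modulo $N$. Functions on $\mathcal Z$ are regarded as periodic functions on the labels. Put $d(P,Q)=1$ if $P$ and $Q$ have different types. Otherwise let $d(P,Q)$ be the smaller of $1$ and the distance of their times modulo $N$.

Call a pseudometric $\rho$ on $\mathcal Z$ *admissible* if it is shift invariant and bounded by a multiple of $d$. Let $\operatorname{Lip}\rho$ be the set of real functions that are $1$-Lipschitz for $\rho$, and define
$$\Psi\rho(P,Q)=\sup\{Uf(P)-Uf(Q):f\in\operatorname{Lip}\rho\}.$$
Since $U$ is bounded in the supremum norm, fixes constants and commutes with shifts, $\Psi\rho$ is admissible. The operator $\Psi$ is monotone and positively homogeneous. Put
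$$\rho_0(P,Q)=\delta^{-1}\big|e^{i\delta\operatorname{pos}P}-e^{i\delta\operatorname{pos}Q}\big|,\qquad\rho_{i+1}=\max\{\rho_0,\Psi\rho_i\}.\tag{3.3}$$
This is an increasing sequence of admissible pseudometrics. In Lemmas 3.1 and 3.2, all constants are independent of $N$, and $N$ is sufficiently large.

**Lemma 3.1.** *Let $\rho\ge\rho_0$ be admissible, and let $P,Q$ be labels with $0\le\operatorname{pos}P-\operatorname{pos}Q\le3N/4$. Let $t^*\in[\operatorname{pos}P-2,\operatorname{pos}P]$ be such that $Uf(P)$ and $Uf(Q)$ involve only labels of time at most $t^*$. Let $\Omega$ be the set of labels with time in $[\operatorname{pos}Q-N/8,\,t^*]$. Put $m=(\operatorname{pos}P+\operatorname{pos}Q)/2$ and*
$$\varphi(Z)=\delta^{-1}\sin\big(\delta(\operatorname{pos}Z-m)\big),\qquad\Delta(W,Z)=\rho(W,Z)-\varphi(W)+\varphi(Z).$$

*(a) We have $\Delta\ge\rho-\rho_0$. If $W,Z\in\Omega$, $\operatorname{pos}W\le\operatorname{pos}Z$ and $\operatorname{pos}P-2\le\operatorname{pos}Z\le\operatorname{pos}P$, then*
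$$\Delta(W,Z)\ge(\operatorname{pos}Z-\operatorname{pos}W)/32.\tag{3.4}$$

*(b) Let $\psi:\Omega\to[-1,1]$ satisfy*
$$\psi(W)-\psi(Z)\le\Delta(W,Z)\qquad(W,Z\in\Omega),\tag{3.5}$$
*and extend $\psi$ by zero, not periodically. Then*
$$\Psi\rho(P,Q)\ge\rho_0(P,Q)+U\psi(P)-U\psi(Q)-C\delta\,d(P,Q).$$

**Proof.** (a) The first assertion holds because $\varphi\in\operatorname{Lip}\rho_0$. For the second, put $u=\operatorname{pos}W$ and $v=\operatorname{pos}Z$. Then $0\le v-u\le7N/8$ and $|(u+v)/2-m|\le3N/8$. Hence
$$\Delta(W,Z)\ge\frac2\delta\sin\frac{\delta(v-u)}2\,\Big(1+\cos\big(\delta(\tfrac{u+v}2-m)\big)\Big)\ge\frac{v-u}8\cdot\frac14 .$$

(b) Put $\ell=\operatorname{pos}P-\operatorname{pos}Q$. On labels of type $X$ and $Y$, respectively, $U$ multiplies $e^{i\delta\operatorname{pos}}$ by
$$m_X=(e^{i\delta c}-b)\int e^{-i\delta s}d\nu(s),\qquad m_Y=e^{-i\delta c}\big((1-c)m_X+c\big).$$
Both numbers equal $1-i\delta+O(\delta^2)$. Writing $m_P,m_Q$ for the multipliers of $P,Q$, we have
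$$U\varphi(P)-U\varphi(Q)=\delta^{-1}\operatorname{Im}\big(m_Pe^{i\delta\ell/2}-m_Qe^{-i\delta\ell/2}\big).$$
For different types this is $\rho_0(P,Q)+O(\delta)$. For equal types it is $(\operatorname{Re}m_P)\rho_0(P,Q)$, and $\delta^2\rho_0\le2\delta d$. In both cases
$$U\varphi(P)-U\varphi(Q)\ge\rho_0(P,Q)-C\delta\,d(P,Q).\tag{3.6}$$

The set $\Omega$ injects into $\mathcal Z$, and by (3.5) the function $\varphi+\psi$ is $1$-Lipschitz for $\rho$ on $\Omega$. Extend it by Lemma 2.1 and truncate the extension between $\varphi-1$ and $\varphi+1$. This gives $f\in\operatorname{Lip}\rho$ with $f=\varphi+\psi$ on $\Omega$ and $|f-\varphi|\le1$.

In $U(f-\varphi)(P)-U(f-\varphi)(Q)$, the labels of $\Omega$ contribute $U\psi(P)-U\psi(Q)$. The earlier labels enter only through $s\ge N/8-1$ in (3.1), so their total weight is exponentially small in $N$. If $P$ and $Q$ have the same type, the weights of these labels for $P$ are $e^{-\omega\ell}$ times their weights for $Q$, where $\omega>0$ is the decay rate of $\nu$. This gives an additional factor $O(\min\{1,\ell\})$. The earlier labels therefore contribute $O(\delta)\,d(P,Q)$, and (3.6) completes the proof. ∎

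Lemma 3.1 says that bending the translation orbit $\operatorname{pos}$ into a circle costs only $O(\delta)$. We now show that local perturbations gain a fixed amount on every pair.

**Lemma 3.2.** *There is $\eta>0$ such that $\Psi\rho_3\ge\rho_0+\eta d$ for all large $N$.*

**Proof.** *Step 1. There are $\eta_1>0$ and $w\in(0,1)$, with $w<h$ in case (D), such that*
$$\Psi\rho_1(Y_t,X_{t'})\ge\rho_0(Y_t,X_{t'})+\eta_1\qquad\text{whenever }\ t-w\le t'\le t+c+w.\tag{3.7}$$

For any $t_0$, the maximum and the minimum of $0$ and $\delta^{-1}\sin(\delta(\operatorname{pos}-t_0))$ belong to $\operatorname{Lip}\rho_0$. They differ from $\max\{0,\operatorname{pos}-t_0\}$ and $\min\{0,\operatorname{pos}-t_0\}$ by at most $\delta^2|\operatorname{pos}-t_0|^3$. At labels within bounded distance of $t_0$, we may therefore use the latter two functions to estimate $\Psi\rho_0$ from below, with an error $O(\delta^2)$.

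Suppose first that we are in case (C), or in case (D) with $c>h$. Then $e_0=\int(c-s)_+\,d\nu(s)>0$. Take $t_0=\max\{t,t'\}$ and $f=\min\{0,\operatorname{pos}-t_0\}$, and put
$$e(u)=\int(u-s+c-t_0)_+\,d\nu(s).$$
Since $f=\operatorname{pos}-t_0-(\operatorname{pos}-t_0)_+$, formula (3.1) gives
$$Uf(Y_t)-Uf(X_{t'})=(t+c-t')+e(t')-(1-c)e(t).$$
The function $e$ is nondecreasing and $(1-b)^{-1}$-Lipschitz, and $e(t_0)=e_0$. For $t,t'$ as in (3.7), the right side is therefore at least
$$|t+c-t'|-2w+ce_0-w/(1-b).$$
As $\rho_0(Y_t,X_{t'})\le|t+c-t'|$ and $\Psi\rho_1\ge\Psi\rho_0$, a small $w$ gives (3.7).

Now suppose that we are in case (D) with $a(1-b)<c\le h$. For $f=\max\{0,\operatorname{pos}\}$ we have $Uf(X_h)=ac$ and $Uf(Y_0)=0$. Since $\rho_0(X_h,Y_0)\le h-c$ and $ac-(h-c)=c-a(1-b)>0$, there is $\eta_0>0$ with
$$\Psi\rho_0(X_{t+h},Y_t)\ge\rho_0(X_{t+h},Y_t)+\eta_0\qquad(t\in\mathbb T).\tag{3.8}$$

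Apply Lemma 3.1 with $\rho=\rho_1$, $P=Y_0$, $Q=X_0$ and $t^*=0$. Let $\psi=-\varepsilon$ at $Y_{-h}$ and $Y_0$, and $\psi=0$ elsewhere, where $\varepsilon=\min\{\eta_0,c/32\}$. For $(W,Z)=(X_0,Y_{-h})$, condition (3.5) follows from (3.8). In every other pair with $\psi(W)>\psi(Z)$ we have $\operatorname{pos}Z-\operatorname{pos}W\ge c$, and (3.4) applies.

Since $U\psi(Y_0)-U\psi(X_0)=ac\varepsilon$, we obtain (3.7) for $t'=t$. For small $w$, the only other pair in (3.7) is $t'=t+h$ when $c=h$, and it is covered by (3.8). This completes Step 1.

The next two steps use one perturbation with opposite signs. Given $t^*\in\mathbb T$, put
$$\chi(u)=(u-t^*+w)_+,\qquad F(u)=b\int\chi(u-s)\,d\nu(s),\qquad G(u)=c\chi(u)-(1-c)F(u).$$
Let $\psi_0(X_u)=\chi(u)$ and $\psi_0(Y_u)=0$ for $u\le t^*$. Then $U\psi_0(X_u)=-F(u)$ and $U\psi_0(Y_u)=G(u)$ whenever these values involve only times at most $t^*$.

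In case (C), $F$ is convex, vanishes for $u\le t^*-w$, and satisfies $0\le F'\le b/(1-b)$. In case (D), $F(u)=0$ for $u\le t^*$ in $\mathbb T$, and $F(t^*+h)=abw$. In both cases, for $u'\le u\le t^*$ in $\mathbb T$,
$$G(u)-G(u')\ge\frac{c-b}{1-b}\,\big(\chi(u)-\chi(u')\big),\qquad G(u)\ge0.\tag{3.9}$$

*Step 2. There is $\eta_2>0$ such that*
$$\Psi\rho_2(P,Q)\ge\rho_0(P,Q)+\eta_2d(P,Q)\qquad\text{if }P=X_{t_0}\text{ and }0\le t_0-\operatorname{pos}Q\le3N/4.\tag{3.10}$$

We may assume $Q\ne P$. Apply Lemma 3.1 with $\rho=\rho_2$, taking $t^*=t_0$ in case (C) and $t^*=t_0-h$ in case (D). Let $\psi=-\varepsilon\psi_0$, where $\varepsilon=\min\{\eta_1,1/32\}$.

The left side of (3.5) can be positive only if $Z=X_u$ with $t^*-w<u\le t^*$, and $W$ is one of the following labels.

- $W=X_{u'}$ with $u'<u$. The left side is at most $\varepsilon(u-u')$, and (3.4) applies.
- $W=Y_t$ with $t+c<u-w$. The left side is at most $\varepsilon w$, and (3.4) applies.
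- $W=Y_t$ with $t+c\ge u-w$. Here $t-w\le u$ because $t\le t^*$, so $\Delta(W,Z)\ge\eta_1$ by (3.7).

Thus (3.5) holds. We have $U\psi(P)=\varepsilon F(t_0)$, a positive constant independent of $N$. If $Q=Y_u$, then $U\psi(Q)=-\varepsilon G(u)\le0$. If $Q=X_u$, the properties of $F$ give
$$F(t_0)-F(u)\ge F(t_0)\min\{1,t_0-u\}.$$
Hence $U\psi(P)-U\psi(Q)\ge\varepsilon F(t_0)\,d(P,Q)$, and (3.10) follows for large $N$.

*Step 3. The remaining pairs.* Any two distinct elements of $\mathcal Z$ can be represented, in some order, by labels $P,Q$ with $0\le\operatorname{pos}P-\operatorname{pos}Q\le N/2$. By Step 2 we may assume that $P=Y_{t_0}$. By (3.7) we may also assume that the time of $Q$ is less than $t_0$.

Apply Lemma 3.1 with $\rho=\rho_3$, $t^*=t_0$ and $\psi=\varepsilon\psi_0$, where $\varepsilon=\min\{\eta_1,\eta_2,1\}$. If the left side of (3.5) is positive, then $W=X_u$ with $t_0-w<u\le t_0$, and the left side is at most $\varepsilon d(W,Z)$. If $\operatorname{pos}Z\le u$, then $u-\operatorname{pos}Z\le5N/8$, and (3.10) applies to $(W,Z)$. Otherwise $Z=Y_t$ with $t-w\le u<t+c$, and (3.7) applies. In either case $\Delta(W,Z)\ge\varepsilon d(W,Z)$, which proves (3.5).

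Finally, (3.9) and $F\ge0$ give
$$U\psi(P)-U\psi(Q)\ge\varepsilon\,\frac{c-b}{1-b}\,w\,d(P,Q)$$
for both types of $Q$. The lemma follows for large $N$. ∎

From now on, $N$ is fixed so that Lemma 3.2 holds.

**Lemma 3.3.** *There are $D\in\mathbb N$, $k<1$, $\eta'>0$ and $f:\mathcal Z\to\ell_\infty^D$, smooth in case (C), such that $\xi=Uf$ satisfies*
$$\|f(P)-f(Q)\|_\infty\le k\|\xi(P)-\xi(Q)\|_\infty,\qquad\|\xi(P)-\xi(Q)\|_\infty\ge\eta'd(P,Q)\tag{3.11}$$
*for all $P,Q\in\mathcal Z$.*

**Proof.** Since $\rho_0\le(2/\delta)d$, Lemma 3.2 gives $\tau\in(0,1)$ with $\tau^4\Psi\rho_3\ge\rho_0$. Put
$$\rho=\max_{0\le i\le4}\tau^i\rho_i .$$
Then $\rho_0\le\tau\Psi(\tau^3\rho_3)\le\tau\Psi\rho$. For $1\le i\le4$,
$$\tau^i\rho_i=\max\{\tau^i\rho_0,\ \tau\Psi(\tau^{i-1}\rho_{i-1})\}\le\tau\Psi\rho .$$
Consequently
$$\tau^4\eta\,d\le\rho\le\tau\Psi\rho.\tag{3.12}$$

Fix $k\in(\tau,1)$. It suffices to find $f_1,\dots,f_D\in\operatorname{Lip}\rho$, smooth in case (C), with
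$$\max_i|Uf_i(P)-Uf_i(Q)|\ge\rho(P,Q)/k\qquad(P,Q\in\mathcal Z).\tag{3.13}$$
In case (D) the set $\mathcal Z$ is finite, and (3.12) supplies one function for each pair.

In case (C), $\operatorname{Lip}\rho$ is stable under mollification in time, so smooth functions suffice in the definition of $\Psi\rho$. Put $v=\sup_{s>0}\rho(X_s,X_0)/s\in(0,\infty)$. By (3.12) there are $s>0$ and a smooth $g\in\operatorname{Lip}\rho$ with
$$Ug(X_s)-Ug(X_0)>sv/k.$$
Thus the derivative of $t\mapsto Ug(X_t)$ exceeds $v/k$ on some open interval. Finitely many shifts of this interval cover the circle. The corresponding shifts of $g$ give (3.13) for all pairs of type $X$ with sufficiently close times. The same argument applies to type $Y$.

The other pairs lie in a compact set on which $\rho>0$. By (3.12), this set is covered by the open sets
$$\{(P,Q):|Ug(P)-Ug(Q)|>\rho(P,Q)/k\},$$
where $g\in\operatorname{Lip}\rho$ is smooth. A finite subcover completes the proof. ∎

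We turn to the two theorems.

**Theorem 3.1.** *Let $L>1$ and $0<\beta<1/2$. There are $D\in\mathbb N$, $p_0\ge2$, $\alpha_0>0$, a cube $K\subset\mathbb R^D$ and a mapping $T:K\to K$ such that the following hold in $\ell_p^D$ for every $p\in[p_0,\infty)$.*

*(a) $T$ is $L$-Lipschitz and strictly pseudocontractive, and it has a unique fixed point $x^*$.*

*(b) For every $\{\alpha_n\}\subset[0,\alpha_0]$ with $\sum\alpha_n=\infty$, the Mann iteration converges to $x^*$ from every starting point.*

*(c) For every such $\{\alpha_n\}$ there is $x_1\in K$ for which (1.1) with $\beta_n=\beta$ has no limit and satisfies $\inf_n\|x_n-x^*\|>0$.*

**Proof.** Choose $\mu<1$ with $\mu>\max\{1/2,2\beta\}$ and $1+2\kappa\le L$. Define $b,c$ by (2.1), so that $0<b<c<1/2$, and apply Lemma 3.3 in case (C).

By (3.11), $\Gamma=\{\xi(X_t)\}$ and $\Gamma'=\{\xi(Y_t)\}$ are disjoint smooth embedded closed curves. Apply Lemma 2.2 to each coordinate of $f\circ\xi^{-1}$. We obtain a bounded contraction $S_0$ of $\ell_\infty^D$ that is smooth near $\Gamma\cup\Gamma'$ and satisfies $S_0\circ\xi=f$.

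Since $c<1/2$, the mapping $\Phi=(1-c)I+cS_0$ is a bi-Lipschitz homeomorphism of $\mathbb R^D$. By (3.1) it maps $\Gamma$ onto $\Gamma'$. By (3.2), $t\mapsto\xi(X_{Ht})$ is a periodic solution of $z'=V(z)$, where
$$V(z)=S_0\Phi z-bS_0z-(1-b)z .$$
This field is smooth near $\Gamma$.

Let $\Theta$ be a smooth compactly supported vector field that equals $z-\Pi z$ near $\Gamma$, with $\Pi$ as in Lemma 2.3. Choose its support so close to $\Gamma$ that $\Phi(\operatorname{supp}\Theta)$ misses $\Gamma$. Put
$$S=S_0-\varepsilon\,\Theta\circ\Phi^{-1},\qquad T=\mu^{-1}S-\kappa I .$$
Take $\varepsilon>0$ so small that Lemma 2.3 applies and that $S$ is still a contraction of $\ell_\infty^D$, say with constant $k<1$. Near $\Gamma$ we have $S=S_0$ and $S\Phi=S_0\Phi-\varepsilon\Theta$. There the Ishikawa step (2.2) is exactly
$$x^+=x+aV_\varepsilon(x).\tag{3.14}$$

Since $S$ is bounded and $\kappa<1$, every sufficiently large cube $K$ centred at $0$ is invariant under $T$. We choose one that contains $\Gamma$ in its interior. In $\ell_p^D$, the mapping $S$ is $kD^{1/p}$-Lipschitz. Choose $p_0\ge2$ with $kD^{1/p_0}<1$. Then $T\in\mathcal C_\mu$ for all $p\ge p_0$, which proves (a).

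A Mann step with $\alpha_n\le\mu$ multiplies $\|x_n-x^*\|_\infty$ by at most $1-(1-k)\alpha_n/\mu$. This proves (b), provided $\alpha_0\le\mu$.

Let $O\subset K$ be a compact neighbourhood of $\Gamma$ on which (3.14) holds and $V_\varepsilon$ does not vanish. Then $x^*\notin O$. Take $a_0\le1$ from Lemma 2.3 and put $\alpha_0=\mu a_0$. For each $\{\alpha_n\}\subset[0,\alpha_0]$, some Ishikawa sequence stays in $O$, and hence stays away from $x^*$. If it had a limit $z$, then (3.14) and $\sum\alpha_n=\infty$ would force $V_\varepsilon(z)=0$, which is impossible. This proves (c). ∎

**Remark 3.1.** Take $\beta<\min\{1/2,1/L\}$, $\gamma_n=0$, and $\alpha_n$ sufficiently small with $\sum\alpha_n=\infty$. The example then satisfies every hypothesis of Theorem 1.2 except (ii), on a compact set. Since $\beta$ can be arbitrarily small, no positive bound on $\beta_n$ depending only on $L>1$ can replace (ii), however small the $\alpha_n$ are. The space $\ell_p^D$ is $q$-uniformly smooth for every $q\in(1,2]$, so the same conclusion applies to the general statements in [15].

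**Theorem 3.2.** *Let $0<\mu<1$ and $\kappa=1/\mu-1$.*

*(a) Let $K$ be a nonempty closed convex subset of any real Banach space, and let $T:K\to K$ belong to $\mathcal C_\mu$. Suppose that*
$$\alpha_n\le\mu,\qquad\beta_n\le\frac{\alpha_n}{1+\kappa\alpha_n},\qquad\sum\alpha_n=\infty,\qquad\sum(\gamma_n+\alpha_n\theta_n)<\infty .$$
*Then (1.2) converges strongly to the fixed point of $T$ from every starting point.*

*(b) Let $0<\alpha,\beta<\mu$ and $\beta>\alpha/(1+\kappa\alpha)$. There are $D\in\mathbb N$ and $T:\mathbb R^D\to\mathbb R^D$ such that $T\in\mathcal C_\mu$ in $\ell_p^D$ for all large $p$, and (1.1) with $\alpha_n=\alpha$, $\beta_n=\beta$ has a nonconstant periodic orbit.*

**Proof.** (a) Consider first one exact step (2.2), with $a\le1$ and $c\le a(1-b)$. Put $u=Sx-x$ and $\zeta=Sy-Sx$, so that $\|\zeta\|\le kc\|u\|$. Then
$$x^+-y=a\zeta+\big(a(1-b)-c\big)u,$$
$$Sx^+-x^+=(Sx^+-Sy)+(1-a)\zeta+\big(1-a(1-b)\big)u .$$
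All the coefficients are nonnegative. Hence
$$\begin{aligned}\|Sx^+-x^+\|&\le\big[k\big(ac+a(1-b)-c\big)+(1-a)kc+1-a(1-b)\big]\|u\|\\&=\big[1-(1-k)a(1-b)\big]\|u\|\le\big[1-(1-k)\alpha\big]\|u\|,\end{aligned}$$
where the last inequality uses $b\le1-\mu$.

Now put $r_n=\|Sx_n-x_n\|$, and let $x^*$ be the fixed point. Then $\|x_n-x^*\|\le r_n/(1-k)$. The point $x_{n+1}$ in (1.2) differs from the exact step at $x_n$ by at most
$$(1+2\kappa)\alpha_n\theta_n\|v_n-x_n\|+\gamma_n\|u_n-x_n\| .$$
Therefore, for some constant $C$,
$$r_{n+1}\le\big(1-(1-k)\alpha_n\big)r_n+C(\gamma_n+\alpha_n\theta_n)(1+r_n).$$
It follows in turn that $\{r_n\}$ is bounded, that it converges, and that $\sum\alpha_nr_n<\infty$. Thus $r_n\to0$ and $x_n\to x^*$.

(b) The numbers (2.1) satisfy the assumptions of case (D). Take $f$ and $\xi$ from Lemma 3.3. By Lemma 2.1, applied to each coordinate, there is a $k$-Lipschitz mapping $S$ of $\ell_\infty^D$ with $S\circ\xi=f$. It is a contraction of $\ell_p^D$ whenever $kD^{1/p}<1$.

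Put $T=\mu^{-1}S-\kappa I$. By (3.1) and (3.2), the points $x_n=\xi(X_{nh})$ and $y_n=\xi(Y_{nh})$ satisfy (2.2). By (3.11), the sequence $\{x_n\}$ has minimal period $N/h>1$. ∎

**Remark 3.2.** Theorem 3.1 needs both $L>1$ and a non-Euclidean norm. Let $K$ be compact and convex, $\beta_n=\beta\in(0,1)$, and $\sum\alpha_n=\infty$.

If $L\le1$, then $T((1-\beta)I+\beta T)$ is nonexpansive and has the same fixed points as $T$. The scheme (1.1) is its Mann iteration, which converges in every Banach space when $\sup\alpha_n<1$, by [9].

In a Hilbert space, let $T$ be an $L$-Lipschitz pseudocontraction with fixed point $x^*$, and put $A=I-T$. We have
$$x_n-Ty_n=\beta Ax_n+Ay_n,\qquad Ay_n=(1-\beta)Ax_n+Tx_n-Ty_n .$$
For $\beta<1/(1+L)$, the monotonicity of $A$ then gives the following variant of Ishikawa's estimate:
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-2\alpha_n\big[\beta(1-\beta-\beta L)-2\alpha_n\big]\|Ax_n\|^2 .$$
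Thus (1.1) converges whenever $\alpha_n\le\beta(1-\beta-\beta L)/4$, a bound that involves only $\beta$ and $L$.

**Remark 3.3.** The mapping in Theorem 3.1 has to depend on $\beta$. For $T\in\mathcal C_\mu$ and $a,c\le1$, formula (2.2) gives
$$\|x^+-x^*\|\le\big[1-a(1-k-2\kappa\beta)\big]\|x-x^*\| .$$
So every $\beta<(1-k)/(2\kappa)$ is safe for that particular $T$. Our theorems show that the dependence of such a bound on $k$ cannot be removed. They do not settle the following question, in which the bound depends on $\lambda$.

**Open Question.** Does Theorem 1.2 remain true without (ii) if $\limsup\beta_n<\lambda/(1+\lambda)$ and the steps $\alpha_n$ are sufficiently small?
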